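\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\omu}{\overline{\mu}}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\dest}{\mathrm{dest}}
\newcommand{\nxt}{\mathrm{next}}

\begin{document}

\title{One Task or Two: The Complexity of Local Search\\ for the Makespan on Unrelated Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many heuristics for heterogeneous platforms improve a schedule by moving one
task away from the most loaded machine (a jump) or by exchanging it with
another task (a swap). We determine how hard it is to find a schedule on
which such heuristics stop, for arbitrary cost matrices with $n$ tasks and
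$m$ machines, both part of the input. Any schedule can be turned into a
jump-optimal one in $O(n^2m^2)$ operations without increasing its makespan.
When swaps are also allowed, finding a local optimum is PLS-complete. The
first result cannot be obtained by improving jumps alone: on some matrices,
every heuristic that starts with each task on its best machine and then
applies improving jumps, such as BalSuff, needs a number of steps exponential
in $m$. In contrast, these heuristics take polynomial expected time on
positive cost matrices drawn as uniform contingency tables with uniformly
random row sums.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An instance of the problem $R||C_{\max}$ is an $n\times m$ matrix $M$ that
gives the time $M(i,j)$ taken by task $i$ on machine $j$. The goal is to
assign the tasks so that the largest load, or makespan, is small. Heuristics
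for this problem are usually compared on random matrices. Canon, El Sayah and
H\'eam~\cite{CEH} stress that such comparisons depend on the distribution of
the instances, and they propose to draw the matrices uniformly among
contingency tables.

The best heuristic in most of their scenarios is BalSuff~\cite{CP}. It is a
local search: each task starts on its best machine, and tasks are then moved
one at a time away from the most loaded machine. Of the three heuristics
compared in~\cite{CEH}, it is the only one whose complexity is reported as
unknown. This raises questions that simulations cannot answer. Does the
search always stop quickly? If not, can its stopping condition be reached
quickly by other means? What changes if two tasks may be exchanged?

Our contribution is to answer these questions. The first two results locate
the boundary between easy and hard neighborhoods on unrelated machines, and
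the third one concerns BalSuff itself.
\begin{enumerate}
\item From any schedule, a jump-optimal schedule with no larger makespan can
  be computed in $O(n^2m^2)$ operations, whatever the costs
  (Section~\ref{sec:jump}). The algorithm moves tasks along at most $nm$
  chains.
\item Finding a schedule that no jump and no swap improves is PLS-complete
  when $m$ is part of the input and the costs are written in binary
  (Section~\ref{sec:swap}). A polynomial algorithm for this problem would
  therefore solve every problem of the local search class PLS~\cite{JPY}.
  The previous completeness result that we know of for the makespan allows
  33 tasks to move at once, and holds on identical machines~\cite{DMT}.
\item On some matrices with $2k+1$ machines and $O(k^2)$ tasks, BalSuff
  performs at least $2^{k+1}-2$ jumps, and so does any other rule for choosing
  improving jumps from the same start (Section~\ref{sec:worst}). On the
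  distributions of~\cite{CEH} considered in Section~\ref{sec:random}, the
  expected number of jumps is polynomial for every rule.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}

The running time of local search has mostly been studied on identical
machines. There, the jump heuristic of Finn and Horowitz~\cite{FH} stops
after $O(n^2)$ steps~\cite{BHW}. Schuurman and Vredeveld~\cite{SV} analyze
the quality of local optima, which can be arbitrarily poor on unrelated
machines, and ask about the running time with swaps. Rohwedder, Safari and
Vredeveld~\cite{RSV} prove a bound of $O(n^4)$ steps for swaps on two
identical machines. They also give exponential improving sequences when three
tasks may be exchanged. Dumrauf, Monien and Tiemann~\cite{DMT} prove
PLS-completeness on identical machines when a step may reassign up to 33
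tasks. Our reduction needs unrelated machines, but only two tasks per step.

A neighboring line of work lets any task move when this lowers the load that
it experiences. Even-Dar, Kesselman and Mansour~\cite{EKM} bound the
convergence time of these dynamics; their bounds for unrelated machines are
exponential. The stable schedules of these dynamics are jump-optimal. They
can be reached in polynomial time without increasing the makespan on related
machines~\cite{FGLMR} and on identical machines with assignment
restrictions~\cite{GLMM}. Section~\ref{sec:jump} asks only for
jump-optimality, but handles all cost matrices in strongly polynomial time.

Several of our tools are borrowed. Moving tasks along a path or a cycle is
the principle of ejection chains~\cite{Glover} and multi-exchange
neighborhoods~\cite{FNS}. What is new is a choice of chains that bounds their
number. Letting copies of a circuit take turns, each one computing a better
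input for the next, goes back to Krentel~\cite{Krentel}. Encoding a monotone
gate by a capacity constraint is in the spirit of constraint
logic~\cite{HD}, and fixing the number of tasks of each type by the leading
digits of the costs is standard in reductions to number problems. The
difficulty specific to our setting is that every step of the simulated
computation must involve the most loaded machine and lower its load.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Schedules and Local Optima}\label{sec:def}

Costs are positive integers. A \emph{schedule} $\sigma$ maps each task to a
machine. The \emph{load} of machine $j$ is $L(j)=\sum_{\sigma(i)=j}M(i,j)$
and the \emph{makespan} is $C=\max_jL(j)$. A machine is \emph{critical} if
its load is $C$.

\begin{definition}
A \emph{jump} moves a task from a critical machine to another machine. A
\emph{swap} exchanges a task of a critical machine with a task of another
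machine. Either move is \emph{improving} if both machines end with a load
smaller than $C$. A schedule is \emph{jump-optimal} if it has no improving
jump, and \emph{swap-optimal} if it has no improving jump and no improving
swap.
\end{definition}

These are the usual notions~\cite{SV,RSV}. A jump or a swap is improving
exactly when it lexicographically decreases the pair
\begin{equation}\label{eq:objective}
(\text{makespan},\ \text{number of critical machines}).
\end{equation}

Our constructions use two conveniences. First, a task may be
\emph{forbidden} on some machines, as long as it is permitted on at least
one. If $U$ is the sum of all permitted costs, a task forbidden on machine
$j\in\{1,\ldots,m\}$ is given the cost $U(n+2)^j$ there. Second, a machine
may have a \emph{fixed load}. This is one more task, counted in $n$, that is
permitted on this machine only.

\begin{lemma}\label{lm:forbidden}
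A jump-optimal schedule places no task on a forbidden machine. If a schedule
places no task on a forbidden machine, the same holds after any improving
move.
\end{lemma}

\begin{proof}
Suppose that some machine holds a task that is forbidden on it, and let $j$
be the largest index of such a machine. Its load is at least $U(n+2)^j$. Any
other machine has load at most $U+nU(n+2)^{j-1}<U(n+2)^j$, even after
receiving a permitted task. Hence $j$ is critical, and moving the task to a
permitted machine is an improving jump. For the second claim, the makespan is
at most $U$, which is smaller than any forbidden cost.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Strongly Polynomial Algorithm for Jumps}\label{sec:jump}

When a task leaves a critical machine, smaller tasks may fill the room that
it frees, and these may have to leave in turn. To limit this effect, we
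remove a task that is as large as possible, even if other tasks must be
displaced to make room for it. The following notion measures the room that
can be made on each machine.

\begin{definition}\label{def:closed}
A vector $\tau\in\mathbb{N}^m$ is \emph{closed} for a schedule $\sigma$ if:
\begin{enumerate}
\item $\tau(j)\ge C-L(j)$ for every machine $j$;
\item for every task $i$, if $M(i,k)<\tau(k)$ for some machine $k$, then
  $M(i,\sigma(i))\le\tau(\sigma(i))$.
\end{enumerate}
\end{definition}

Each iteration of Algorithm~\ref{algo:chain} starts from the vector $C-L$ and
increases it until it is closed. On line~\ref{line:raise}, we say that task
$i$ \emph{raises} $\tau(\sigma(i))$. By induction, the current vector is at
most any closed vector, so the result is the least closed vector. The
algorithm then moves a chain of tasks.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Cost matrix $M$, schedule $\sigma$}
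\KwOut{A jump-optimal schedule with no larger makespan}
\While{true}{
  compute the loads $L$ and the makespan $C$\;
  $\tau(j)\gets C-L(j)$ for $1\le j\le m$\;
  \While{some $i$ and $k$ satisfy $M(i,k)<\tau(k)$ and $M(i,\sigma(i))>\tau(\sigma(i))$}{
    $\dest(i)\gets k$\;
    \eIf{$M(i,k)<C-L(k)$}{$\nxt(i)\gets\bot$\;}
      {$\nxt(i)\gets$ the first task that raised $\tau(k)$ above $M(i,k)$\;}
    $\tau(\sigma(i))\gets M(i,\sigma(i))$\;\label{line:raise}
  }
  \lIf{$\tau(j)=0$ for every critical machine $j$}{\Return $\sigma$}
  choose a critical machine $j^*$ with $\tau(j^*)>0$\;
  $i\gets$ the last task that raised $\tau(j^*)$\;
  $\sigma(i)\gets\dest(i)$\;
  \While{$\dest(i)\ne j^*$ {\bf and} $\nxt(i)\ne\bot$}{
    $i\gets\nxt(i)$\;
    $\sigma(i)\gets\dest(i)$\;
  }
}
\caption{Jump-Optimal Schedule}\label{algo:chain}
\end{algorithm}

For example, take the following matrix, where the schedule is underlined:
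\[
M=\begin{pmatrix}
\underline{6}&9&4\\ \underline{3}&1&9\\ 9&1&\underline{5}\\
9&9&\underline{2}\\ 9&\underline{7}&9
\end{pmatrix}.
\]
The loads are $(9,7,7)$, so $\tau$ starts at $(0,2,2)$. Tasks 2, 3 and 1
raise it to $(6,2,5)$. Although task 2 could jump, the algorithm sends task 1
to machine 3 and task 3 to machine 2. The loads become $(3,8,6)$, the least
closed vector becomes $(5,0,2)$, and the algorithm stops.

\begin{theorem}\label{thm:jump}
For every cost matrix and every initial schedule, Algorithm~\ref{algo:chain}
returns a jump-optimal schedule whose makespan is at most the initial one. It
moves at most $nm$ chains and can be implemented with $O(n^2m^2)$ additions,
subtractions and comparisons.
\end{theorem}

The proof rests on the fact that a chain never frees more room than $\tau$
predicts.

\begin{lemma}\label{lm:chain}
Consider an iteration that changes $\sigma$ into $\sigma'$, with loads $L'$.
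Let $C$ be the makespan and $\tau$ the least closed vector of $\sigma$. Then:
\begin{enumerate}
\item every moved task $i$ satisfies $M(i,\sigma'(i))<\tau(\sigma'(i))$;
\item the first moved task $i_1$ leaves $j^*$ and satisfies
  $M(i_1,j^*)=\tau(j^*)$;
\item $C-\tau(k)\le L'(k)\le C$ for every machine $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
A task raises $\tau$ at most once in an iteration, and $\nxt(i)$ does so
before $i$. The chain is therefore finite and its tasks are distinct. The
condition for raising $\tau$ implies $\dest(i)\ne\sigma(i)$. Since $\tau$
only increases during its computation, the first two claims follow.

The chain stops as soon as it returns to $j^*$. This machine thus loses only
$i_1$, of cost $\tau(j^*)$, and receives at most one task, of smaller cost.
This proves the third claim for $j^*$.

Let $k\ne j^*$, and let $C-L(k)=v_0<v_1<\cdots<v_r=\tau(k)$ be the successive
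values of $\tau(k)$. A task that leaves $k$ is $\nxt(i)$ for the previous
task $i$ of the chain, which enters $k$. If $\nxt(i)$ raised $\tau(k)$ from
$v_{a-1}$ to $v_a$, then its cost on $k$ is $v_a$, and the definition of
$\nxt(i)$ gives $v_{a-1}\le M(i,k)<v_a$. This replacement lowers the load of
$k$ by a positive amount, which is at most $v_a-v_{a-1}$. Distinct
replacements have distinct indices $a$, so together they lower the load by at
most $v_r-v_0$. The only other task that can enter $k$ is the last task of
the chain, and its cost is then smaller than $v_0$. Hence
\[
C-\tau(k)=L(k)-(v_r-v_0)\le L'(k)\le L(k)+v_0=C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
By Lemma~\ref{lm:chain}, the makespan never increases. If a task $i$ on a
critical machine $j$ has an improving jump to $k$, then
$M(i,k)<C-L(k)\le\tau(k)$, and so $\tau(j)\ge M(i,j)>0$. The returned
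schedule is therefore jump-optimal.

With the notation of the lemma, $\tau$ is still closed for $\sigma'$. Indeed,
the new makespan $C'$ satisfies $C'-L'(k)\le C-L'(k)\le\tau(k)$. The second
condition of Definition~\ref{def:closed} is unchanged for the tasks that did
not move, and it holds for the others by the first claim of the lemma. The
least closed vector $\tau'$ of $\sigma'$ thus satisfies $\tau'\le\tau$.

Now let
\[
A=\{(i,j)\mid M(i,j)<\tau(j)\}\cup\{(i,j)\mid M(i,j)=\tau(j)\text{ and }\sigma(i)=j\},
\]
and define $A'$ in the same way from $\sigma'$ and $\tau'$. Let
$(i,j)\in A'$. Then $M(i,j)\le\tau'(j)\le\tau(j)$. If $M(i,j)=\tau(j)$, then
$\sigma'(i)=j$, and task $i$ did not move, by the first claim of the lemma.
In all cases $(i,j)\in A$. By the second claim, $(i_1,j^*)$ belongs to $A$
but not to $A'$. Hence $A$ shrinks with every chain, and there are at most
$nm$ chains.

For the implementation, each column of $M$ is sorted once. During an
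iteration, a pointer advances in column $k$ over the entries smaller than
$\tau(k)$. Each entry that it passes is queued, together with the task that
caused the advance, and is examined once. An iteration then takes $O(nm)$
operations.
\end{proof}

Since the initial schedule is arbitrary, local optimality can be added to any
performance guarantee. Lenstra, Shmoys and Tardos~\cite{LST} compute in
polynomial time a schedule whose makespan is at most twice the optimum, which
gives the following.

\begin{corollary}
A jump-optimal schedule whose makespan is at most twice the optimum can be
computed in polynomial time.
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PLS-Completeness for Swaps}\label{sec:swap}

\begin{theorem}\label{thm:swap}
Finding a swap-optimal schedule is PLS-complete when the number of machines
is part of the input and the costs are written in binary.
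\end{theorem}

The problem is in PLS, with objective~(\ref{eq:objective}). We reduce the
following problem to it. Given Boolean circuits for two functions
$S:\{0,1\}^q\to\{0,1\}^q$ and $f:\{0,1\}^q\to\{0,\ldots,2^p-1\}$, find $x$
such that
\begin{equation}\label{eq:solution}
f(S(x))\le f(x).
\end{equation}
This problem is PLS-hard. Indeed, finding an input of a circuit whose value
cannot be improved by flipping one bit is PLS-complete~\cite{JPY}, and $S$
may be taken to perform a best flip.

Section~\ref{sec:counters} describes a system of counters that evaluates $S$
and $f$. Section~\ref{sec:matrix} encodes it in a cost matrix, and
Section~\ref{sec:optima} shows that every swap-optimal schedule yields a
solution of~(\ref{eq:solution}).

\subsection{Counters}\label{sec:counters}

Using two wires per bit and De Morgan's laws, we build a monotone circuit
with input wires $x_b^0$ and $x_b^1$ for $1\le b\le q$. Every other wire $g$
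is a \emph{gate}. It reads a nonempty set of earlier wires and is true when
at least $\theta_g$ of them are true, where $\theta_g$ is $1$ or the size of
this set. \emph{Under} an input $x$, the wire $x_b^a$ is true when bit $b$ of
$x$ is $a$. The circuit has the following distinct gates:
\begin{itemize}
\item $y_b^a$, for $1\le b\le q$ and $a\in\{0,1\}$, is true when bit $b$ of
  $S(x)$ is $a$. Its \emph{reward} is $2^p$.
\item $f_b$, for $0\le b<p$, is true when the binary digit of weight $2^b$ in
  $f(x)$ is $1$. Its reward is $2^b$.
\end{itemize}
The other wires have reward $0$. The wires that are true under $x$ have total
reward
\[
V(x)=q\,2^p+f(x).
\]

We take three copies of this circuit and three machines $D_0,D_1,D_2$, called
\emph{drivers}. Indices of copies and drivers are taken modulo 3. The idea is
that one driver $D_d$ is critical at a time, with a load that reflects the
reward of copy $d$. It erases copy $d-1$, evaluates copy $d+1$ on the output
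of copy $d$, and then passes control to $D_{d+1}$.

Each wire of each copy has a \emph{counter} $c$, which is a list of
\emph{slots} $(c,1),\ldots,(c,r_c)$. The list consists, in this order, of:
\begin{enumerate}
\item an \emph{entry} slot followed by a \emph{choice} slot if the wire is an
  input, or a single \emph{guard} slot if it is a gate;
\item one \emph{support} slot for each gate that reads the wire;
\item an \emph{exit} slot if the wire is one of the $y_b^a$;
\item a \emph{reward} slot.
\end{enumerate}
Slots can be \emph{on} or not, in a sense defined in the next section. Each
slot is located on a machine. The reward slots of copy $d$ are located on
$D_d$, and $R_d$ denotes the total reward of the wires of copy $d$ whose
reward slot is on. The other slots are located on further machines, called
\emph{checkers}. Each checker has an \emph{excess}, which is meant to be at
most $0$.
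\begin{itemize}
\item For each gate $g$ of each copy, one checker has the guard slot of $g$
  and the support slots for $g$ of the wires that $g$ reads. Its excess is
  $\theta_g$ if the guard slot is on and $0$ otherwise, minus the number of
  its support slots that are on.
\item For each copy and each $b$, one checker has the choice slots of $x_b^0$
  and $x_b^1$.
\item For each $d$, $b$ and $a$, one checker has the exit slot of $y_b^a$ in
  copy $d$ and the entry slot of $x_b^{1-a}$ in copy $d+1$.
\end{itemize}
In the last two cases, the excess is the number of slots that are on, minus
one.

Number the counters from $1$ to $\kappa$, copy after copy, following the
order of the wires within a copy. Order the $P$ slots lexicographically, and
give them the \emph{ranks} $P,P-1,\ldots,1$ in this order. The rank of slot
$u$ is written $\rho(u)$. The last slot of the checker of a gate is its guard
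slot. Hence, for all three kinds of checkers,
\begin{equation}\label{eq:last}
\text{if the last slot of a checker is not on, then its excess is at most }0.
\end{equation}

\subsection{Cost Matrix}\label{sec:matrix}

A counter $c$ of copy $d$ has $r_c+2$ tasks: $t_{c,0},\ldots,t_{c,r_c}$ and
an \emph{idle} task. It also has $r_c+2$ distinct \emph{hosts}: the machines
of its slots, its \emph{writer} $D_{d-1}$ and its \emph{eraser} $D_{d+1}$.
Slot $(c,s)$ is \emph{on} if its machine holds $t_{c,s-1}$, and \emph{off} if
its machine holds $t_{c,s}$. Any other task of $c$ on this machine is a
\emph{fault} of the slot.

The \emph{effort} of $t_{c,s}$ is $r_c-s$ on the writer of $c$ and $s$ on its
eraser. The effort of the idle task is $r_c+1$ on both. All other efforts are
$0$. Let $E_d$ be the total effort of the tasks held by $D_d$.

There is one more task, the \emph{token}, which is permitted only on the
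drivers. Finally, every machine has a fixed load. Let $n$ be the total number
of tasks, so that $0\le E_d<n^2$. Let $W$ be the sum of the rewards of all
wires of one copy, and set
\[
H=n^2(W+2),\qquad B=2H+1,\qquad K=B^{2P+\kappa+1}.
\]

We define the costs through the loads. The load of machine $j$ is
\begin{equation}\label{eq:load}
L(j)=K+\sum_{e=0}^{2P+\kappa}\delta_e(j)\,B^e,
\end{equation}
where the \emph{digits} $\delta_e(j)$ are zero except in the following cases.
\begin{itemize}
\item For each counter $c$, $\delta_{2P+c}(j)$ is the number of tasks of $c$
  on $j$, minus one if $j$ is a host of $c$.
\item For each slot $u$ located on $j$, $\delta_{2\rho(u)}(j)$ is the number
  of faults of $u$.
\item If $j$ is a checker with last slot $u$, then $\delta_{2\rho(u)-1}(j)$
  is its excess.
\item If $j=D_d$, then $\delta_0(j)=E_d-n^2(1+R_d)$, plus $H$ if $j$ holds
  the token.
\end{itemize}

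Each digit is an affine function of the indicators of the tasks held by $j$.
The cost of a task on $j$ is its coefficient in~(\ref{eq:load}), and the
fixed load of $j$ is the constant term. The token costs $H$. For the other
costs and for the fixed loads, the leading term $B^{2P+c}$ or $K$ dominates
the rest, so they are positive. All these integers have polynomially many
bits, and the matrix is built in polynomial time.

All digits lie between $-H$ and $H$. Since $B=2H+1$, loads are ordered as
their sequences of digits are ordered lexicographically, starting from the
highest position. Note also that $\delta_0(D_d)$ is positive when $D_d$ holds
the token and negative otherwise.

\begin{definition}
A schedule is \emph{valid} if no task is on a forbidden machine, every host
of every counter holds exactly one task of this counter, there is no fault,
and every excess is at most $0$.
\end{definition}

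In a valid schedule, each slot is either on or off. Slot $(c,s)$ cannot be
off while $(c,s+1)$ is on, because both would need $t_{c,s}$. The slots of
$c$ that are on are therefore the first $z_c$ ones, for some \emph{value}
$z_c\in\{0,\ldots,r_c\}$. The writer and the eraser hold $t_{c,z_c}$ and the
idle task, in some order. For instance, the first row below shows a counter
with three slots and value $1$. The writer then takes $t_{c,1}$ by one swap,
and increments the counter by a second swap. Both swaps lower its effort.
\begin{center}
\begin{tabular}{cccccc}
\toprule
writer & eraser & slot 1 & slot 2 & slot 3 & effort on the writer\\
\midrule
idle & $t_{c,1}$ & $t_{c,0}$ & $t_{c,2}$ & $t_{c,3}$ & 4\\
$t_{c,1}$ & idle & $t_{c,0}$ & $t_{c,2}$ & $t_{c,3}$ & 2\\
$t_{c,2}$ & idle & $t_{c,0}$ & $t_{c,1}$ & $t_{c,3}$ & 1\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Swap-Optimal Schedules}\label{sec:optima}

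The proof of Theorem~\ref{thm:swap} uses three lemmas. The first one removes
all the schedules that do not represent a state of the counters.

\begin{lemma}\label{lm:valid}
Every swap-optimal schedule is valid.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:forbidden}, no task is on a forbidden machine,
so~(\ref{eq:load}) applies.

Suppose that some digit at a position $2P+c$ is nonzero, and take the largest
such $c$. The digits at this position sum to zero over the machines, since
$c$ has as many tasks as hosts. A critical machine thus has a positive digit
there, and some other machine has a negative one. Moving a task of $c$ from
the former to the latter leaves the digit of the latter at most $0$. This is
an improving jump, a contradiction. Hence every host of every counter $c$
holds exactly one task of $c$, and all digits above position $2P$ are zero.

Suppose now that there is a fault or a positive excess. Let $e$ be the
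highest position in $\{1,\ldots,2P\}$ at which some machine has a positive
digit. Then $e$ is $2\rho(u)$ or $2\rho(u)-1$ for a slot $u=(c,s)$, and only
the machine $j$ of $u$ has a nonzero digit at $e$. On a checker, the excess
is at a lower position than all the numbers of faults. The digits of $j$
above $e$ are therefore zero. Every other machine has digits at most $0$ at
all positions $e'\ge e$, so $j$ is critical.

Slot $u$ is not off: it has a fault if $e=2\rho(u)$, and otherwise it is on
by~(\ref{eq:last}). By the choice of $e$, the slots $(c,s')$ with $s'<s$ have
no fault, so their machines do not hold $t_{c,s}$ either. Hence $t_{c,s}$ is
on a machine $k$ that is the writer of $c$, its eraser, or the machine of a
later slot $u'$ of $c$.

Swap $t_{c,s}$ with the task of $c$ on $j$. Slot $u$ is now off, so
$\delta_e(j)\le0$, using~(\ref{eq:last}) when $e$ is odd. The digits of $j$
above $e$ remain zero. If $k$ is the writer or the eraser, only $\delta_0(k)$
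changes. Otherwise, the digits of $k$ that change are at positions at most
$2\rho(u')<e$. Both machines thus end with digits at most $0$ at all
positions $e'\ge e$. The swap is improving, a contradiction.
\end{proof}

\begin{lemma}\label{lm:stuck}
Consider a swap-optimal schedule with the token on $D_d$. No value of copy
$d+1$ can be increased by one, and no value of copy $d-1$ can be decreased by
one, while keeping all excesses at most $0$. Moreover, $R_d\ge R_{d+1}$.
\end{lemma}

\begin{proof}
In a valid schedule, the driver with the token has load greater than $K$, and
every other machine has load at most $K$. Hence, a swap of two tasks of a
counter is improving if it keeps the schedule valid and lowers the load of
$D_d$.

Let $c$ be a counter of copy $d+1$ or $d-1$. The driver $D_d$ is its writer
in the first case and its eraser in the second one. If $D_d$ held the idle
task of $c$, swapping it with $t_{c,z_c}$ would be improving. So $D_d$ holds
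$t_{c,z_c}$. In the first case, if $z_c<r_c$, swapping this task with
$t_{c,z_c+1}$ increases $z_c$ by one. In the second case, if $z_c>0$,
swapping it with $t_{c,z_c-1}$ decreases $z_c$ by one. Either swap creates no
fault, leaves $R_d$ unchanged and lowers $E_d$. As it is not improving, it
must create a positive excess.

Finally, suppose that $R_{d+1}>R_d$. Moving the token to $D_{d+1}$ gives this
driver the load
\[
K+H+E_{d+1}-n^2(1+R_{d+1})<K+H-n^2(1+R_d)\le L(D_d),
\]
so this jump is improving, a contradiction.
\end{proof}

In a valid schedule, an input wire is \emph{chosen} if its choice slot is on.
An input $x$ \emph{agrees} with a copy if all the chosen wires of this copy
are true under $x$. Such an input always exists, because $x_b^0$ and $x_b^1$
cannot both be chosen.

\begin{lemma}\label{lm:sound}
Consider a valid schedule and an input $x$ that agrees with copy $d$. Every
wire of copy $d$ that has a support, exit or reward slot on is true under
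$x$. In particular, $R_d\le V(x)$.
\end{lemma}

\begin{proof}
We use induction on the order of the wires, and the fact that the slots of a
counter that are on form a prefix. If the wire is an input, its choice slot
is on, so it is true. If it is a gate $g$, its guard slot is on. The excess
of its checker is at most $0$, so at least $\theta_g$ of the wires that it
reads have a support slot on. These wires are true, and so is $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
Take a swap-optimal schedule. It is valid by Lemma~\ref{lm:valid}. Let $D_d$
hold the token, and let $x$ be any input that agrees with copy $d$. We show
in four steps that $x$, which is read from the schedule in polynomial time,
satisfies~(\ref{eq:solution}).

\emph{Step 1: all values of copy $d-1$ are zero.} Otherwise, take the last
wire of this copy with a positive value, and decrease this value by one.
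Turning a slot off can only increase an excess when it is a support slot. In
that case the corresponding gate comes later, so its guard slot is off, and
the excess stays at most $0$ by~(\ref{eq:last}). This contradicts
Lemma~\ref{lm:stuck}.

\emph{Step 2: exactly one input $y$ agrees with copy $d+1$.} Let $a$ be bit
$b$ of $S(x)$. By Lemma~\ref{lm:sound}, the exit slot of $y_b^{1-a}$ in copy
$d$ is off. It shares its checker with the entry slot of $x_b^a$ in copy
$d+1$, which is therefore on by Lemma~\ref{lm:stuck}. By the same lemma,
$x_b^a$ is chosen unless $x_b^{1-a}$ is. So exactly one of these two wires is
chosen, for every $b$.

\emph{Step 3: $R_{d+1}=V(y)$.} Suppose that some wire of copy $d+1$ is true
under $y$ and has a slot that is off. Take the first such wire and its first
such slot. This is not an entry or choice slot, because the true input wires
are chosen. Turning this slot on creates no positive excess:
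\begin{itemize}
\item if it is the guard slot of a gate $g$, then $g$ reads at least
  $\theta_g$ true wires, and all their slots are on;
\item if it is an exit slot, then the other slot of its checker belongs to
  copy $d+2=d-1$, and is off by Step~1;
\item if it is a support or reward slot, then no excess increases.
\end{itemize}
This contradicts Lemma~\ref{lm:stuck}. All true wires thus have their reward
slot on, and Lemma~\ref{lm:sound} gives the equality.

\emph{Step 4: $y=S(x)$.} By Lemma~\ref{lm:stuck} and Step~3,
$R_d\ge V(y)\ge q\,2^p$. The wires $f_b$ contribute less than $2^p$ to $R_d$.
By Lemma~\ref{lm:sound}, the rest comes from the $q$ wires $y_b^a$ that are
true under $x$. Each of them must then have its reward slot on, and hence its
exit slot. For each such $y_b^a$, the entry slot of $x_b^{1-a}$ in copy $d+1$
is off, so $x_b^{1-a}$ is not chosen. This means that $y=S(x)$.

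We conclude that $V(x)\ge R_d\ge R_{d+1}=V(S(x))$, which
is~(\ref{eq:solution}).
\end{proof}

A local optimum of a neighborhood that contains all jumps and swaps is
swap-optimal. Theorems~\ref{thm:jump} and~\ref{thm:swap} therefore settle
every fixed neighborhood size.

\begin{corollary}
Fix $k\ge1$. Consider the problem of finding, for a given cost matrix, a
schedule whose objective~(\ref{eq:objective}) cannot be decreased by
reassigning at most $k$ tasks. This problem is solvable in strongly
polynomial time if $k=1$, and it is PLS-complete if $k\ge2$.
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence of BalSuff}\label{sec:balsuff}

We call \emph{descent} a sequence of improving jumps that ends in a
jump-optimal schedule. BalSuff~\cite{CP} starts with each task on a machine
where its cost is smallest, and applies jumps as long as they lower the
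makespan. It selects them by a sufferage criterion, which plays no role here:
the results of this section hold for every selection rule.

\subsection{Worst-Case Cost Matrices}\label{sec:worst}

\begin{theorem}\label{thm:worst}
For every $k\ge1$, there is a cost matrix with $2k+1$ machines, $2k^2+2k+1$
tasks and costs of $O(k\log(k+1))$ bits with the following property. Each
task has a unique best machine, and every descent that starts with all tasks
on their best machines has at least $2^{k+1}-2$ jumps. Each of these jumps
strictly lowers the makespan.
\end{theorem}

The matrix is built by induction from the instances defined below. Their
fixed loads may be negative, since adding a constant to all of them does not
change the descents. Until the proof of the theorem, the word task does not
include the fixed loads.

\begin{definition}\label{def:ladder}
Consider machines $1,\ldots,m$ with integer fixed loads $b_1,\ldots,b_m$.
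Each task is permitted on two machines: its \emph{home}, and an \emph{away}
machine that has a larger index and on which its cost is larger. Let $F_j$ be
the load of $j$ when all tasks are away. The instance is a \emph{ladder of
length $\ell$} if:
\begin{enumerate}
\item $b_j>F_{j+1}$ for $1\le j<m$;
\item every descent that starts with all tasks at home has at least $\ell$
  jumps, ends with all tasks away, and visits only schedules with a single
  critical machine.
\end{enumerate}
\end{definition}

In a ladder, $F_1=b_1>F_2\ge b_2>\cdots>F_m\ge b_m$, so these descents end
with makespan $b_1$.

\begin{lemma}\label{lm:ladder}
From a ladder of length $\ell$ with $m$ machines, one can build a ladder of
length $2\ell+2$ with two more machines and $2m$ more tasks.
\end{lemma}

\begin{proof}
First double all costs and fixed loads, so that all loads are even. Let $U$
be $b_1$ plus the sum of all permitted costs, which bounds every load. Set
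\[
\Delta=U-b_m+2,\qquad h_j=b_j+1\quad(1\le j\le m),\qquad h_{m+1}=b_m-\Delta-1.
\]
Then $0<h_j-h_{j+1}\le2\Delta$ for $1\le j\le m$. Add two machines $m+1$ and
$m+2$, and the following tasks:
\begin{itemize}
\item for $1\le j\le m$, a task $w_j$ with home $j$, where it costs $\Delta$,
  and away machine $m+1$, where it costs $4\Delta-(h_j-h_{j+1})\ge2\Delta$;
\item $m$ identical \emph{plugs} with home $m+1$, where they cost $4\Delta$,
  and away machine $m+2$, where they cost $4\Delta+1$.
\end{itemize}
The new fixed loads are
\[
b'_j=b_j-\Delta\quad(j\le m),\qquad b'_{m+1}=h_1-4m\Delta,\qquad
b'_{m+2}=b'_{m+1}-m(4\Delta+1)-1.
\]
When all tasks are away, machine $j\le m$ has load $F_j-\Delta$, machine
$m+1$ has load $h_{m+1}<b'_m$, and machine $m+2$ has load $b'_{m+1}-1$. This
proves the first condition of Definition~\ref{def:ladder}, and shows that
machine $m+2$ is never critical. Now consider a descent that starts with all
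tasks at home. It has three phases.

\emph{First phase.} While the new tasks are at home, the old machines have
their old loads and machine $m+1$ has load $b_1+1$. In an old descent, the
makespan is even and strictly decreases to $b_1$. Hence machine $m+1$ is not
critical before all old tasks are away. No task $w_j$ can move, because
$h_1+2\Delta>U$. The descent therefore begins with a complete old descent.

\emph{Second phase.} This phase has $m$ rounds. At the start of round $j$,
the new tasks that are away are $w_1,\ldots,w_{j-1}$ and $j-1$ plugs, and an
old task is at home exactly when its away machine is smaller than $j$. This
holds for $j=1$. Each machine $k<j$ has load at most $U-\Delta<b_m$,
whichever old tasks it holds. Each machine $k$ with $j\le k\le m$ has load
$F_k$, which is smaller than $b_j$ if $k>j$. Machine $m+1$ has load
$h_j=b_j+1$.

As long as machine $j$ holds an old task, its load is at least $b_j+2$ and it
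is the only critical machine. Each of its old tasks can jump home, whereas
$w_j$ cannot move, since $h_j+2\Delta>U$. All these old tasks thus go home.
Machine $j$ then has load $b_j$, and $m+1$ is the only critical machine. A
task $w_k$ with $k<j$ cannot go home, as this would give machine $k$ a load
of at least $b_k\ge b_j+2$. So a plug jumps to $m+2$. Machine $j$ is again
the only critical machine, and its only task is $w_j$. This task jumps to
$m+1$, whose load becomes $h_{j+1}<b_j$. This completes the round.

\emph{Third phase.} After round $m$, all new tasks are away and all old tasks
are at home. The old machines have their old loads minus $\Delta$, and these
always exceed $h_{m+1}$. The new machines are never critical again, so the
descent ends with a second complete old descent. In total, it has at least
$2\ell+2m$ jumps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
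One machine with fixed load $0$ and no task is a ladder of length $0$.
Applying Lemma~\ref{lm:ladder} $k$ times gives a ladder of length $2^{k+1}-2$
with $2k+1$ machines and $2k^2$ tasks. Each application multiplies the
largest absolute value of the data, plus one, by at most a polynomial in $k$.
Add a constant to make the fixed loads positive, and encode the fixed loads
and the forbidden machines as in Section~\ref{sec:def}. By
Lemma~\ref{lm:forbidden}, the descents are unchanged. The best machine of
each task is its home, or its only permitted machine.
\end{proof}

For instance, with $k=1$ and fixed loads shifted to $(16,11,1)$, the
successive loads are $(18,19,1)$, $(18,11,10)$ and $(16,15,10)$.

\subsection{Random Cost Matrices}\label{sec:random}

We now turn to the distributions used to evaluate BalSuff. Following
\cite{CEH}, let $\omu$ and $\onu$ be the vectors of row and column sums of
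$M$, and let $N$ be the sum of its entries. Let $J(M)$ be the length of the
longest descent, over all initial schedules.

\begin{theorem}\label{thm:random}
Let $n,m\ge2$ and $N\ge nm$.
\begin{enumerate}
\item Let $0<\lambda\le1$. If $\omu(i)\ge\lfloor\lambda N/n\rfloor$ and
  $M(i,j)\ge\max\{1,\lfloor\lambda\omu(i)\onu(j)/N\rfloor\}$ for all $i$ and
  $j$, then $J(M)\le4n^2m/\lambda^2$.
\item Fix an integer vector $\onu$ with entries at least $n$ and sum $N$.
  Draw $\omu$ uniformly among the integer vectors with entries at least $m$
  and sum $N$. Then draw $M$ uniformly among the positive integer matrices
  with these row and column sums. One has
  $\mathbb{E}[J(M)]\le4n^3m^2(2+\ln N)^2$.
\end{enumerate}
\end{theorem}

The first case covers the matrices of~\cite[Section~6.2]{CEH} whose row
parameter $\lambda_r$ is positive, with $\lambda=\lambda_r$. After averaging
over $\onu$, the second one covers the target distribution of the scenario
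$\lambda_r=\lambda_c=0$. Both follow from one bound.

\begin{lemma}\label{lm:count}
Every cost matrix satisfies $J(M)\le\sum_{i,j}\onu(j)/M(i,j)$.
\end{lemma}

\begin{proof}
Fix $i$ and $j$. Along a descent, evaluate
$\Phi=\sum_{\sigma(i')=j}\lfloor M(i',j)/M(i,j)\rfloor$ just before each jump
from machine $j$. At such a time, $j$ is critical. Between two consecutive
such times, $j$ loses one task $i'$ and receives tasks of total cost smaller
than $M(i',j)$, because the makespan does not increase. Hence $\Phi$ does not
increase, and it decreases by one when $i'=i$. Since
$\Phi\le\onu(j)/M(i,j)$, and $\Phi\ge1$ whenever $j$ holds $i$, task $i$
leaves $j$ at most $\onu(j)/M(i,j)$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
In the first case, the inequality $\max\{1,\lfloor v\rfloor\}\ge v/2$ gives
$\omu(i)\ge\lambda N/(2n)$ and $M(i,j)\ge\lambda^2\onu(j)/(4n)$.
Lemma~\ref{lm:count} concludes.

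In the second case, first fix $\omu$, $i$ and $j$, and let
$D=\min\{\omu(i)/m,\onu(j)/n\}$. Let $v<D$. If $M(i,j)=v$, choose $i'\ne i$
and $j'\ne j$ such that $M(i,j')\ge D$ and $M(i',j)\ge D$. For any integer
$0\le a<D$, add $a$ to the entries $(i,j)$ and $(i',j')$, and subtract $a$
from $(i,j')$ and $(i',j)$. The result is a positive matrix with the same
sums. Together with $i'$ and $j'$, it determines $a$ and $M$. Hence
$\mathbb{P}(M(i,j)=v\mid\omu)\le nm/D$, and
\[
\mathbb{E}\left[\frac1{M(i,j)}\,\middle|\,\omu\right]
\le\frac{1+nm(1+\ln N)}{D}
\le nm(2+\ln N)\left(\frac m{\omu(i)}+\frac n{\onu(j)}\right).
\]
Since $\sum_iN/\omu(i)\ge n^2$, Lemma~\ref{lm:count} gives
\[
\mathbb{E}[J(M)\mid\omu]\le2nm^2(2+\ln N)\sum_{i=1}^n\frac N{\omu(i)}.
\]
It remains to check that $\mathbb{E}[N/\omu(i)]\le2n(1+\ln N)$. If
$N\le2nm$, this follows from $\omu(i)\ge m$. Otherwise, $m$ is a most likely
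value of $\omu(i)$, and its probability is $(n-1)/(N-nm+n-1)\le2n/N$. The
bound follows by summing over the possible values of $\omu(i)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

On unrelated machines, the complexity of finding a local optimum of the
makespan changes between one and two reassigned tasks. A jump-optimal
schedule can be obtained from any schedule in strongly polynomial time with
no loss of quality, while finding a swap-optimal one is PLS-complete. The
problem is easy for jumps even though every descent from a given start may be
exponentially long in the number of machines. This worst case applies to
BalSuff, and the random matrices of Theorem~\ref{thm:random} hide it.
Algorithm~\ref{algo:chain} can be run from any intermediate schedule of such
a heuristic to guarantee its termination in polynomial time.

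The reduction for swaps uses many machines and costs that depend on the
machine. It leaves open the case of a fixed number of unrelated machines, as
well as the question of~\cite{SV} for identical machines. It also remains to
determine whether descents with swaps are short on uniform contingency
tables.

\appendix

\section{Notation}

The main symbols are gathered in Table~\ref{tab:notation}.

\begin{table}[h]
\centering
\begin{tabular}{rl}
\toprule
Symbol & Definition\\
\midrule
$n$, $m$ & Numbers of tasks and machines\\
$M(i,j)$ & Cost of task $i$ on machine $j$\\
$\omu$, $\onu$, $N$ & Row sums, column sums and total of $M$\\
$\sigma$, $L(j)$, $C$ & Schedule, load of machine $j$, makespan\\
$\tau$ & Least closed vector of a schedule\\
$J(M)$ & Length of the longest descent\\
\midrule
$S$, $f$, $V$ & Successor function, objective, total reward of the true wires\\
$(c,s)$, $\rho$, $z_c$ & Slot $s$ of counter $c$, rank of a slot, value of $c$\\
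$t_{c,s}$ & Task number $s$ of counter $c$\\
$D_d$, $R_d$, $E_d$ & Driver $d$, reward of copy $d$, effort on $D_d$\\
$\delta_e(j)$ & Digit at position $e$ of the load of $j$\\
\bottomrule
\end{tabular}
\caption{Main symbols.}\label{tab:notation}
\end{table}

\end{document}
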